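# Sharp Age of Information Limits for Stationary Random Access with a Limited Near–Far Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far node placement can reduce Age of Information (AoI) under stationary random access, in the interference-limited capture model with Rayleigh fading. Suppose the mean received powers of $N$ nodes span a ratio of at most $e^L$. Fix an SIR threshold $\theta\ge1$, and let $L\to\infty$ with $N/L\to\infty$. The smallest average AoI over all topologies and transmission probabilities is $N\big(1+(9\pi^2/4+o(1))/L^2\big)$ when $\theta=1$. It is $N\big(1+(2c+o(1))/L\big)$ when $\theta>1$, where $c$ is the minimum of an explicit function of one variable. The same formulas hold for min-max and proportionally fair AoI. For $\theta>1$, we also show that every topology attaining the optimal constant crystallizes. Locally, almost all of its nodes lie near concentric rings whose radii form a geometric progression, with a ratio fixed by $\theta$ and the path loss exponent.

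## I. Introduction

Large sensor networks need to keep a base station up to date without paying for a schedule. Age of Information, the time since the newest delivered update was generated [1], is the standard measure of how well they do so. If $N$ nodes use slotted ALOHA on a collision channel, the best average AoI is about $eN$. A real receiver does better, because it can often capture the strongest of several overlapping packets.

In [2], Jones and Modiano study AoI under capture with Rayleigh fading, using the location-dependent transmission probabilities of [3]. Their Theorem 5, for path loss exponent $2$ and unit SIR threshold, places the optimal average and min-max AoI of a large network between $N$ and $eN/2$. The upper value belongs to nodes on a single circle. The lower value uses only the fact that a slot delivers at most one packet, so it does not depend on the geometry.

If distances may differ by arbitrarily large factors, the value $N$ can be approached. The nearest transmitter then always wins, and it suffices for the $n$th farthest node to transmit with probability $1/n$. Any physical network, however, has a limited near–far ratio. This raises two questions. How close to $N$ can such a network come, and where should its nodes be?

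The closest earlier work concerns throughput. In [4], Metzner shows that dividing users into power classes improves ALOHA. Capture with Rayleigh fading is analyzed for given spatial distributions in [5], [6]. In [7], LaMaire, Krishna and Zorzi optimize a given number of random power levels within a constrained range, with and without fading. They propose logarithmically equispaced levels as a nearly optimal approximation. To our knowledge, neither a sharp asymptotic converse over all placements nor a proof that a particular spacing is necessary was previously known under fading.

In this work, we answer both questions asymptotically for the stationary policies of [2] and every fixed threshold $\theta\ge1$. Let $e^L$ be the allowed ratio of mean received powers. As $L\to\infty$ with $N/L\to\infty$, we prove that

$$
\frac{\text{optimal AoI}}{N}=
\begin{cases}
1+\dfrac{9\pi^2/4+o(1)}{L^2}, & \theta=1,\\[2mm]
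1+\dfrac{2c+o(1)}{L}, & \theta>1,
\end{cases}
$$

where, for $\theta>1$,

$$
c=\min_{s>0}\ \sum_{n\in\mathbb Z}\frac{s\,(\theta^2-1)}{\theta^2+1+2\theta\cosh ns}.
$$

The lower bound holds for the geometric mean of the ages, even with randomized power control within the same range. The matching construction gives every node the same age. At $\theta=1$ it spreads the nodes smoothly. For $\theta>1$ it places them on rings, and we prove that rings are necessary to attain the constant, although fading blurs every power level.

The ring result rests on a ground state theorem for the potential $1/(\cosh t+\cosh x)$. In [8], Sütő shows that potentials with a partly negative Fourier transform have nonuniform ground states at high density. In [9], Edwin proves that equally spaced clusters are optimal for $1/(1+x^\alpha)$ with even $\alpha>2$, using the linear programming method of Cohn and Kumar [10]. We take from [9], [10] the plan of interpolating the potential by a band-limited function at a critical lattice spacing. The reduction from AoI to an energy problem, the inequalities for our potential, and the three-body analysis at $\theta=1$ are the new steps.

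Section II gives the model, and Section III solves the energy problems. Section IV proves the matching bounds on AoI. Section V describes the optimal topologies.

## II. System Model

We use the model of [2]. Node $i\in\{1,\dots,N\}$ lies at distance $r_i\in[r_{\min},1]$ from the base station, and the path loss exponent is $\beta$. Define the *level* of node $i$ and the *range* of the network by

$$
x_i=\beta\ln(1/r_i)\in[0,L],\qquad L=\beta\ln(1/r_{\min}).
$$

In every slot, node $i$ sends a fresh update with probability $p_i$. Its received power is $e^{x_i}$ times a unit exponential variable. All attempts and fading variables are independent, and there is no noise. A packet is captured if its power exceeds $\theta$ times the total power of the other packets.

The success probability and the time average AoI of node $i$ are [2, Sec. II]

$$
\tau_i=p_i\prod_{j\ne i}(1-p_ja_{ij}),\qquad a_{ij}=\frac1{1+e^{x_i-x_j}/\theta},\qquad h_i=\frac1{\tau_i}. \tag{1}
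$$

We normalize the proportionally fair, sum and min-max objectives as

$$
A^{PF}=\frac1N\Big(\prod_i h_i\Big)^{1/N},\qquad A^{S}=\frac1{N^2}\sum_i h_i,\qquad A^{MM}=\frac1N\max_i h_i .
$$

Since $\theta\ge1$, only the strongest packet can be captured. Hence $\ell=1-\sum_i\tau_i$ is the probability that a slot delivers nothing, and we call it the *loss*. The AM–GM inequality gives

$$
1+\ell\le\frac1{1-\ell}\le A^{PF}\le A^S\le A^{MM}. \tag{2}
$$

Throughout, $\theta\ge1$ is fixed and $t=\ln\theta$. Unless stated otherwise, limits are taken along an arbitrary sequence with $L\to\infty$ and $N/L\to\infty$. Constants may depend on $\theta$. We write $|\nu|$ for the mass of a measure $\nu$, and $\hat f(\omega)=\int f(x)e^{-i\omega x}dx$.

## III. Interference Energy

Say that a set of packets *jams* if none of them would be captured in a slot containing only that set. The smallest number of packets that can jam with positive probability is

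$$
k=2\ \text{ if }\theta>1,\qquad k=3\ \text{ if }\theta=1.
$$

Let $J(x_1,\dots,x_k)$ be the probability that $k$ packets at the given levels jam. With $w_a=e^{x_a}$, packet $a$ is captured with probability $\prod_{b\neq a}(1+\theta w_b/w_a)^{-1}$. For $\theta>1$ this gives

$$
J(x_1,x_2)=K(x_1-x_2),\qquad K(x)=\frac{\sinh t}{\cosh t+\cosh x}.
$$

For $\theta=1$ it gives

$$
J(x_1,x_2,x_3)=\frac{2w_1w_2w_3}{(w_1+w_2)(w_2+w_3)(w_1+w_3)}=\frac14\prod_{a<b}\operatorname{sech}\frac{x_a-x_b}{2}. \tag{3}
$$

In both cases $J$ is positive, continuous, symmetric and translation invariant. It also satisfies

$$
J(x)\le2\theta e^{-\operatorname{diam}x},\qquad \operatorname{diam}x=\max_a x_a-\min_a x_a. \tag{4}
$$

The *energy* of a finite positive measure $\nu$ is $\mathcal E(\nu)=\int J\,d\nu^{\otimes k}$. For $\theta>1$, placing mass $s$ at each point of $s\mathbb Z$ gives energy per unit length

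$$
E(s)=s\sum_{n\in\mathbb Z}K(ns).
$$

The next lemma provides a certificate that the best lattice is optimal among all measures.

**Lemma 1.** *For every $\theta>1$, the function $E$ has a unique minimizer $d$, and $d>t$. There is a continuous, even, integrable function $f$ such that $\hat f\ge0$, $\int f=E(d)$, and $f\le K$ with equality exactly on $d\mathbb Z$.*

*Proof.* See the Appendix. ∎

Define

$$
c=\begin{cases}E(d),&\theta>1,\\ \pi^2/2,&\theta=1,\end{cases}
\qquad
\gamma=\frac{k^k}{k!}\,c=\begin{cases}2c,&\theta>1,\\ 9\pi^2/4,&\theta=1.\end{cases}
$$

The transform of $\operatorname{sech}(x/2)$ is $2\pi\operatorname{sech}\pi\omega$. Hence, for $\theta=1$,

$$
\iint J(a,b,0)\,da\,db=\frac1{8\pi}\int(2\pi\operatorname{sech}\pi\omega)^3\,d\omega=c. \tag{5}
$$

**Lemma 2.** *As $L\to\infty$, uniformly over finite positive measures $\nu$ on $[0,L]$,*

$$
\mathcal E(\nu)\ge(c-o(1))\,|\nu|^k/L^{k-1}.
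$$

*For $\theta>1$, the term $\iint(K-f)(x-y)\,\nu(dx)\nu(dy)$ may be added to the right side.*

*Proof.* Let $\lambda$ be Lebesgue measure on $[-\sqrt L,L+\sqrt L]$.

For $\theta>1$, the form $\langle\nu,\nu'\rangle=\iint f(x-y)\,\nu(dx)\nu'(dy)$ is positive semidefinite. Since $f$ is integrable with integral $c$, we have $\langle\nu,\lambda\rangle=(c+o(1))|\nu|$ and $\langle\lambda,\lambda\rangle=(c+o(1))L$. Cauchy–Schwarz gives $\langle\nu,\nu\rangle\ge(c-o(1))|\nu|^2/L$, which proves both claims.

For $\theta=1$, let $\phi_x(s)=\sqrt{2e^x}\exp(-se^x)\in L^2(0,\infty)$. The inner product of $\phi_x$ and $\phi_y$ is $\operatorname{sech}((x-y)/2)$. By (3), the positive trace class operators $T_\nu=\int\phi_x\otimes\phi_x\,\nu(dx)$ satisfy

$$
\operatorname{tr}(T_{\nu_1}T_{\nu_2}T_{\nu_3})=4\int J\,d\nu_1d\nu_2d\nu_3.
$$

By (5), $\operatorname{tr}(T_\nu T_\lambda^2)=4(c+o(1))|\nu|$ and $\operatorname{tr}T_\lambda^3=4(c+o(1))L$. The claim follows from Hölder's inequality for traces, $\big(\operatorname{tr}T_\nu T_\lambda^2\big)^3\le\operatorname{tr}T_\nu^3\,\big(\operatorname{tr}T_\lambda^3\big)^2$. ∎

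## IV. Performance Bounds

### A. Lower Bound for All Topologies

We now associate to any efficient network a measure of mass nearly $k$ whose energy bounds the loss from below.

**Theorem 1.** *Fix $\theta\ge1$, and let $L\to\infty$ with $N/L\to\infty$. For any levels in $[0,L]$ and any transmission probabilities,*

$$
A^{PF}\ge1+\frac{\gamma-o(1)}{L^{k-1}}.
$$

*This remains true if each node draws its level afresh in every slot from its own distribution on $[0,L]$, independently of the fading and of the other nodes.*

*Proof.* Let $\mu_i(dx)$ be the probability that node $i$ transmits at a level in $dx$, so that $\mu_i=p_i\delta_{x_i}$ for a fixed level. Put $\mu=\sum_i\mu_i$. The identity $h_i=1/\tau_i$ and (2) still hold.

Let $Y_i$ be the logarithm of the received power of node $i$, with $Y_i=-\infty$ if it is silent. Fading adds to the level a variable $\xi$ with $\mathbb P[\xi>s]=\Gamma(s)=\exp(-e^s)$. Define

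$$
u_i(y)=\mathbb P[Y_i>y]=\int\Gamma(y-x)\,\mu_i(dx),\qquad S(y)=\mathbb P\big[\max_iY_i\le y\big]=\prod_i(1-u_i(y)).
$$

The function $S$ is continuous and increases from $S(-\infty)\le\ell$ to $1$.

It suffices to treat sequences with $A^{PF}\to1$. The number $\ln A^{PF}$ is the relative entropy of $(1/N,\dots,1/N,0)$ with respect to $(\tau_1,\dots,\tau_N,\ell)$. Pinsker's inequality therefore gives $\ell+\sum_i|\tau_i-1/N|\to0$.

Let $\sigma_i$ be the probability that node $i$ sends the strongest packet. Then $\sigma_i\ge\tau_i$ and $\sum_i(\sigma_i-\tau_i)\le\ell$. Node $i$ is the strongest whenever it alone exceeds $y$. Thus

$$
\sum_i|\sigma_i-1/N|\to0,\qquad u_i(y)S(y)\le\sigma_i\quad\text{for all }i,y. \tag{6}
$$

*Step 1: $S$ varies slowly.* We claim that, for every fixed $R$,

$$
\sup_y|S(y+R)-S(y)|\to0. \tag{7}
$$

It is enough to take $R=\ln2$. Suppose that $S(b)-S(b-\ln2)\ge2\varepsilon$ along a subsequence, for some points $b$ and a fixed $\varepsilon>0$. Choose $a\in[b-\ln2,b]$ with $S(a)=S(b)-\varepsilon\ge\varepsilon$.

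Condition on $\max_iY_i\le b$, an event of probability at least $2\varepsilon$. The events $\{Y_i>a\}$ remain independent, and each has probability at most $u_i(a)\le\max_j\sigma_j/\varepsilon\to0$. None of them occurs with probability $S(a)/S(b)\in[\varepsilon,1-\varepsilon]$. By Poisson approximation, at least three occur with probability bounded away from zero. In that case the three strongest powers are within a factor of two, and nothing is captured. This contradicts $\ell\to0$.

*Step 2: the measure $\nu$.* Fix $\delta\in(0,1)$ and choose $y_\delta$ with $S(y_\delta)=\delta$. Let $\Lambda=\sum_iu_i$ and $M(y)=\mu[y,\infty)$.

For fixed $R$, (7) gives $S\ge\delta/2$ on $[y_\delta-R,\infty)$ eventually. By (6), $\max_iu_i\to0$ uniformly on that interval, so $\Lambda=-\ln S+o(1)$ there. Since $\Gamma$ is decreasing and $\Gamma(s+R)\le e^{1-e^R}\Gamma(s)$ for $s\ge0$,

$$
\Gamma(-R)M(y)\le\Lambda(y-R),\qquad \Lambda(y+R)\le M(y)+e^{1-e^R}\Lambda(y).
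$$

Applying (7) and then letting $R\to\infty$ shows that $M=-\ln S+o(1)$ uniformly on $[y_\delta,\infty)$. For fixed $\alpha>0$, integration by parts yields

$$
\int_{[y_\delta,\infty)}S^\alpha\,d\mu=\delta^\alpha M(y_\delta)+\int_{y_\delta}^\infty M\,d(S^\alpha)\ \longrightarrow\ \frac{1-\delta^\alpha}{\alpha}. \tag{8}
$$

By (6), we also have $\mu_i[y_\delta,\infty)\le e\,u_i(y_\delta)\le e\sigma_i/\delta$. Define

$$
\nu_i=\min\Big\{1,\frac1{N\sigma_i}\Big\}\,S^{1/k}\,\mathbf 1_{[y_\delta,\infty)}\,\mu_i,\qquad \nu=\sum_i\nu_i.
$$

The first factor removes total mass at most $(e/\delta)\sum_i(\sigma_i-1/N)_+\to0$. Hence

$$
|\nu_i|\le\frac e{\delta N},\qquad |\nu|\to k(1-\delta^{1/k}). \tag{9}
$$

*Step 3: loss dominates energy.* A slot is lost whenever its $k$ strongest packets jam. Summing over their senders,

$$
k!\,\ell\ \ge\sum_{i_1,\dots,i_k\text{ distinct}}\int\mathbb E\Big[\mathbf 1_{\rm jam}\,S\big(\min_a(x_a+\xi_a)\big)\Big]\prod_a\mu_{i_a}(dx_a).
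$$

Fix $R$ and keep only tuples in $[y_\delta,\infty)^k$ of diameter at most $R$. By (7) and dominated convergence, the expectation equals $J(x)S(\max_ax_a)+o(1)$ uniformly on these tuples. The main term is bounded away from zero, so the expectation is at least $(1-o(1))J(x)\prod_aS(x_a)^{1/k}$. Therefore

$$
k!\,\ell\ge(1-o(1))\big(\mathcal E(\nu)-\mathcal E_{\rm far}-\mathcal E_{\rm rep}\big).
$$

Here $\mathcal E_{\rm far}$ is the part of $\mathcal E(\nu)$ from tuples of diameter above $R$, and $\mathcal E_{\rm rep}$ is the remaining part in which some sender is repeated.

Let $m_j=\nu[j,j+1)$ and $Q=\sum_jm_j^k$. Since $J$ is bounded below on tuples of diameter at most one, $Q\le C\mathcal E(\nu)$. By (4) and the inequality $m_{j_1}\cdots m_{j_k}\le\frac1k\sum_am_{j_a}^k$, we have $\mathcal E_{\rm far}\le\varepsilon_RQ$, where $\varepsilon_R\to0$ as $R\to\infty$.

Integrating out a repeated sender, and then using AM–GM, Chebyshev's sum inequality and (9), gives

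$$
\mathcal E_{\rm rep}\le C_R\max_i|\nu_i|\sum_jm_j^{k-1}\le\frac{C_R\,e}{\delta N}\cdot\frac{(L+1)Q}{|\nu|}=o(Q).
$$

Letting $R\to\infty$, we obtain

$$
k!\,\ell\ge(1-o(1))\,\mathcal E(\nu). \tag{10}
$$

Lemma 2 and (9) now give $\liminf L^{k-1}\ell\ge\gamma(1-\delta^{1/k})^k$. Let $\delta\to0$ and apply (2). ∎

### B. A Matching Topology

The proof suggests that $\nu$ should have constant density on large scales. This means that $S^{1/k}$ should be linear in the level, which leads to the following placement. Choose the real number $n_0>0$ so that, with $N'=N+n_0$,

$$
\frac{n_0}{N'}=L^{-3k/4},\qquad\text{and put}\qquad y_n=L\Big(\frac{n+n_0}{N'}\Big)^{1/k}\in[L^{1/4},L].
$$

For $1\le n\le N$, set

$$
x_n=y_n\ \text{ if }\theta=1,\qquad x_n=d\lfloor y_n/d\rfloor\ \text{ if }\theta>1. \tag{11}
$$

**Theorem 2.** *Fix $\theta\ge1$, and let $L\to\infty$ with $N/L\to\infty$. For large $L$, the topology (11) admits transmission probabilities under which all nodes have the same AoI and*

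$$
A^{MM}\le1+\frac{\gamma+o(1)}{L^{k-1}}.
$$

*Proof.* *Step 1: equalizing the ages.* Put $q_0=n_0/N'$. Let $\mathcal Q$ be the set of $(q_1,\dots,q_N)$ with $\sum_{n\ge1}q_n=N/N'$ and $\frac12\le N'q_n\le2$. For $q\in\mathcal Q$, set

$$
U_n=q_0+\dots+q_n,\qquad p_n=q_n/U_n.
$$

Then $\prod_{j>n}(1-p_j)=U_n$. So $q_n$ is the probability that $n$ is the largest index that transmits, and $q_0$ is the probability of an idle slot. Also $p_n\le4/(n+n_0)$ for all $n$, and $1-p_n\ge1/5$ for $n\ge2$.

The bound on $p_n$ shows that, for $j\neq n$, the sum of the $p_l$ from $l=j$ to $l=n$, omitting $p_n$, is at most $8k|\ln(y_n/y_j)|$. If $|y_j-y_n|\le s$, then $|\ln(y_n/y_j)|\le s(1+s)/y_n$, because $y_j\ge1$. Rounding moves a level by less than $d$, so

$$
\sum_{j\ne n:\ |x_j-x_n|\le s}p_j\le\frac{C(1+s)^2}{y_n}\qquad(s\ge0). \tag{12}
$$

By (1),

$$
\rho_n:=\frac{\tau_n}{q_n}=\prod_{j<n}(1-p_ja_{nj})\prod_{j>n}\Big(1+\frac{p_j(1-a_{nj})}{1-p_j}\Big).
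$$

We have $a_{nj}\le\theta e^{x_j-x_n}$ and $1-a_{nj}\le e^{x_n-x_j}$. Thus (12) gives $\rho_n=1+O(L^{-1/4})$, uniformly in $n$ and $q$. For large $L$, the continuous map

$$
q\longmapsto\Big(\frac N{N'}\cdot\frac{1/\rho_n}{\sum_j1/\rho_j}\Big)_{n=1}^N
$$

therefore sends $\mathcal Q$ into itself, and Brouwer's theorem provides a fixed point. At this point all $\tau_n$ are equal, so $A^{MM}=1/(1-\ell)$. Moreover, uniformly in $n$,

$$
q_n=\frac{1+o(1)}{N'},\qquad p_n=\frac{1+o(1)}{n+n_0}. \tag{13}
$$

*Step 2: bounding the loss.* Suppose that $n$ is the largest index that transmits. If fewer than $k$ nodes transmit, a packet is captured almost surely. Otherwise, condition on the set of transmitters and call the $k$ with largest indices the *leaders*. Let $I'$ be the total power of the rest.

If the slot is lost and the leaders do not jam, then some leader $i$ has power in $(\theta I_i,\theta(I_i+I')]$, where $I_i$ is the power of the other leaders. With $w_i=e^{x_i}$, this has probability at most

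$$
\mathbb E\big[e^{-\theta I_i/w_i}\big]\,\frac{\theta\,\mathbb E I'}{w_i}\le\frac{\theta\,\mathbb E I'}{w_n}.
$$

The last step is immediate for $i=n$. For $i\ne n$, the first factor is at most $(1+\theta w_n/w_i)^{-1}\le w_i/w_n$.

A transmitter $j$ is not a leader only if at least $k-1$ nodes between $j$ and $n$ transmit. Union bounds now give $\ell\le q_0+\sum_nq_n(G_n+G_n')$, where

$$
G_n=\sum_{j_1<\dots<j_{k-1}<n}p_{j_1}\cdots p_{j_{k-1}}\,J(x_{j_1},\dots,x_{j_{k-1}},x_n),
$$

$$
G_n'=k\theta\sum_{j<n}p_je^{x_j-x_n}\Big(\sum_{j<l<n}p_l\Big)^{k-1}.
$$

By (4) and (12), $G_n=O(y_n^{1-k})$ and $G_n'=O(y_n^{-k})$. Comparison with an integral gives

$$
\frac1{N'}\sum_{n:\ y_n\le\varepsilon L}y_n^{1-k}\le k\varepsilon L^{1-k}\qquad(0<\varepsilon\le1). \tag{14}
$$

Hence $q_0$ and the terms $G_n'$ contribute $o(L^{1-k})$. The nodes with $y_n\le\varepsilon L$ contribute $O(\varepsilon L^{1-k})$.

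*Step 3: the constant.* Fix $\varepsilon$ and let $y_n>\varepsilon L$. Within any fixed distance of $y_n$, the gaps $y_{j+1}-y_j$ are asymptotically equal and are $O_\varepsilon(L/N)=o(1)$. By (13), $p_j=(1+o(1))k(y_{j+1}-y_j)/y_n$ there. So $G_n$ is a Riemann sum, with tails controlled uniformly by (4) and (12).

For $\theta=1$, symmetry and (5) give

$$
G_n=\Big(\frac3{y_n}\Big)^2\Big(\iint_{a<b<0}J(a,b,0)\,da\,db+o(1)\Big)=\Big(\frac3{y_n}\Big)^2\Big(\frac c6+o(1)\Big).
$$

For $\theta>1$,

$$
G_n=\frac2{y_n}\Big((y_n-x_n)K(0)+d\sum_{m\ge1}K(md)+o(1)\Big).
$$

Over the nodes of one ring, $y_n-x_n$ has average $d/2+o(1)$, so the bracket has average $c/2+o(1)$. The two incomplete rings at the ends contribute $O_\varepsilon(L^{-2})$.

In both cases we may thus replace $G_n$ by $(k/y_n)^{k-1}(c/k!+o(1))$ in the sum. Applying (14) to all nodes gives $\ell\le(\gamma+O(\varepsilon)+o(1))L^{1-k}$. Let $\varepsilon\to0$. ∎

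Let $A^*(N,L)$ be the infimum of any one of the three objectives, over all topologies and transmission probabilities.

**Corollary 1.** *Fix $\theta\ge1$. If $L\to\infty$ and $N/L\to\infty$, then*

$$
A^*(N,L)=1+\frac{\gamma+o(1)}{L^{k-1}}.
$$

*For every fixed $L$, $\liminf_{N\to\infty}A^*(N,L)>1$.*

*Proof.* The first claim combines (2) with Theorems 1 and 2. If the second failed for some $L$, it would fail for all larger $L$, since $A^*$ is nonincreasing in $L$. A diagonal sequence would then contradict the first claim. ∎

In the setting of [2, Theorem 5], where $\beta=2$ and $\theta=1$, the lower bound $1$ is therefore replaced by

$$
1+(1+o(1))\Big(\frac{3\pi}{4\ln(1/r_{\min})}\Big)^2
$$

for large networks with small $r_{\min}$. The constant cannot be improved.

## V. Structure of Optimal Topologies

For $\theta>1$, the topology (11) consists of rings whose successive radii have ratio $e^{d/\beta}$. We next show that every optimal topology has this structure locally.

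**Theorem 3.** *Fix $\theta>1$, and let $L\to\infty$ with $N/L\to\infty$. Suppose that networks with fixed levels $x_i\in[0,L]$ satisfy $A^{PF}\le1+(2c+o(1))/L$. Fix $R,\varepsilon>0$, and divide the level axis into consecutive windows of length $R$. Then each window $W$ has a shift $a_W$ such that all but $o(N)$ nodes satisfy*

$$
\operatorname{dist}(x_i,\ a_W+d\mathbb Z)<\varepsilon,\qquad\text{where }x_i\in W.
$$

By (2), this also applies to networks that attain the optimal constant for $A^S$ or $A^{MM}$.

*Proof.* Fix $\delta$ and take $\nu$ from the proof of Theorem 1. By (2), (9), (10) and the second part of Lemma 2,

$$
\limsup\ L\iint(K-f)(x-y)\,\nu(dx)\nu(dy)\le4c-4c(1-\sqrt\delta)^2\le8c\sqrt\delta.
$$

By Lemma 1 and compactness, $K-f\ge\kappa>0$ on the set $\{|x|\le R,\ \operatorname{dist}(x,d\mathbb Z)\ge\varepsilon\}$.

For a shift $a$, consider the $\nu$-mass of the points of $W$ at distance at least $\varepsilon$ from $a+d\mathbb Z$. Let $a_W$ minimize this mass, and let $b_W$ be the minimum. Averaging over $a\in W$ with respect to $\nu$ gives

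$$
\kappa b_W^2\le\kappa b_W\nu(W)\le\iint_{W\times W}(K-f)(x-y)\,\nu(dx)\nu(dy).
$$

At most $L/R+2$ windows meet $[0,L]$. Cauchy–Schwarz therefore gives $\limsup\sum_Wb_W\le C\delta^{1/4}$, with $C$ independent of $\delta$.

It remains to convert mass into a count of nodes. For $x_i\ge y_\delta$ we have $u_i\le p_i\le e\sigma_i/\delta\to0$ uniformly. So (7) gives

$$
\sigma_i=p_i\,\mathbb E\Big[\frac{S(x_i+\xi)}{1-u_i(x_i+\xi)}\Big]=(1+o(1))\,p_iS(x_i).
$$

Since $S^{1/2}\ge S$, these nodes satisfy $|\nu_i|\ge(1-o(1))\min\{\sigma_i,1/N\}$. By (8) with $\alpha=1$, their $\sigma_i$ sum to $1-\delta+o(1)$.

By (6), the fraction of nodes violating the conclusion is then at most $\delta+C\delta^{1/4}+o(1)$. The smallest such fraction over all shifts does not depend on $\delta$, so it tends to zero. ∎

The benefit of rings grows with the threshold. If the rounding in (11) is omitted, the calculation in Theorem 2 gives $\int K=2t$ in place of $c=\int f<2t$. For illustration, evaluating $E$ gives the following approximate values.

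| $\theta$ | $d$ | $c$ | $2\ln\theta$ |
|---|---|---|---|
| 10 | 3.8 | 4.52 | 4.61 |
| 100 | 6.9 | 8.03 | 9.21 |

As $\theta\to\infty$, rings halve the excess constant, because $t\tanh(t/2)\le dK(0)\le c\le E(t+\sqrt t)=(1+o(1))t$.

## VI. Conclusion

We found the sharp asymptotic cost of a limited near–far ratio for stationary random access with Rayleigh capture, at every fixed threshold $\theta\ge1$. The relative excess AoI is of order $1/L^2$ at unit threshold, where three packets are needed to jam. It is of order $1/L$ above unit threshold, where optimal topologies locally form geometric rings.

The results give no explicit error term for a given $L$. They also do not cover receiver noise, thresholds below one, or policies that react to feedback, such as threshold ALOHA [11]. These are natural directions for further work.

## Appendix: Proof of Lemma 1

Symbols introduced here are local to the appendix. Put

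$$
g(x)=\frac{K(x)}{K(0)},\qquad D(x)=x\coth\frac x2,\qquad \eta(x)=-\frac{xK'(x)}{K(x)}=D(x)(1-g(x)).
$$

For $x>0$, $D(x)>x$ and $\eta$ is increasing. Also

$$
E'(s)=\sum_{n\in\mathbb Z}\big[K(ns)+nsK'(ns)\big]=K(0)\Big[1-2\sum_{n\ge1}g(ns)(\eta(ns)-1)\Big]. \tag{15}
$$

Let $z_n=t+i\pi(2n+1)$. The poles of $K$ are $\pm z_n$ for $n\in\mathbb Z$, with residues $\mp1$. Since $K$ is the convolution of $\mathbf 1_{[-t,t]}$ with the logistic density,

$$
\hat K(\omega)=\frac{2\pi\sin t\omega}{\sinh\pi\omega}=4\pi\operatorname{Im}\sum_{n\ge0}e^{i\omega z_n}\qquad(\omega>0).
$$

For a spacing $s$, write $\Omega=2\pi/s$ and

$$
b_n=-\frac{z_n}{\sin^2(\Omega z_n/2)}=\frac{4z_ne^{i\Omega z_n}}{(1-e^{i\Omega z_n})^2}=4z_n\sum_{m\ge1}me^{im\Omega z_n}\quad(n\ge0),\qquad B=\sum_{n\ge0}b_n.
$$

Poisson summation gives $E=\sum_{m\in\mathbb Z}\hat K(m\Omega)$, and hence $dE/d\Omega=2\pi\operatorname{Re}B$.

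### A. Choosing the spacing

We first choose a zero $d$ of $E'$. Part D shows that it is the unique minimizer.

Suppose $t\le8$. At $t\Omega=\pi$, every $b_n$ has negative real part. At $t\Omega=3\pi/2$, writing $v=\pi(2n+1)$,

$$
\operatorname{Re}b_n=\frac{2(v\sinh\Omega v-t)}{\cosh^2\Omega v}>0,
$$

because $\pi\sinh(3\pi^2/16)>8$. So $E'$ has a zero $d\in(4t/3,2t)$.

Suppose $t>8$. Let $s_0>t$ solve $\cosh s_0=\cosh t+2$, so that $g(s_0)=1/2$ and $\eta(s_0)>4$. By (15), $E'(s_0)<0$, while $E'(s)\to K(0)>0$ as $s\to\infty$. So $E'$ has a zero $d>s_0$.

In both cases $d>t$. From now on $\Omega=2\pi/d$.

*Estimates for $d\ge4$.* We have $g(d)\le1/2$. This holds by construction if $t>8$, and otherwise because $\cosh d-\cosh(3d/4)\ge2$. Thus $\eta(nd)\ge2$ for $n\ge1$, and (15) gives

$$
g\,\big(D(1-g)-1\big)\le\tfrac12\qquad\text{at }x=d.
$$

Since $D>4$, this excludes $g\in(1/4,1/2]$. Hence $g(d)\le1/4$, and

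$$
\eta(y)\ge3\qquad(y\ge d\ge4). \tag{16}
$$

For fixed $D$, the expression $g(D(1-g)-1)$ increases in $g\in[0,1/4]$. At $g=2/(3D)$ it equals $2/3-10/(9D)$, which exceeds $1/2$ if $d\ge8$. Moreover $gD$ decreases on $[d,\infty)$, since $y\,\partial_y\ln(gD)\le1-\eta<0$. Therefore

$$
g(y)D(y)\le\tfrac23\qquad(y\ge d\ge8). \tag{17}
$$

*Estimates for $d\le8$.* Here $t<8$, so $\pi<t\Omega<3\pi/2$. For $n\ge0$, the argument of $\sin(\Omega z_n/2)$ lies in $(-\pi/4,0)$, and that of $z_n$ lies in $(0,\pi/2)$. Thus $\operatorname{Im}b_n<0$, while $\operatorname{Re}B=0$ by the choice of $d$.

Let $q=e^{-\pi\Omega}<0.085$. For $n\ge1$,

$$
\frac{|b_n|}{|b_0|}\le\frac{(1+q)^2}{(1-q^3)^2}(2n+1)q^{2n}\le1.18\,(2n+1)q^{2n},
$$

and these ratios sum to less than $0.03$. It follows that

$$
B=-i|B|\ne0,\qquad |b_n|\le1.22\,(2n+1)q^{2n}|B|\quad(n\ge1). \tag{18}
$$

### B. The interpolant and its Fourier transform

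We use the classical band-limited Hermite interpolant (see [12]),

$$
f(x)=\frac{d^2}{\pi^2}\sin^2\frac{\pi x}d\ \sum_{n\in\mathbb Z}\Big[\frac{K(nd)}{(x-nd)^2}+\frac{K'(nd)}{x-nd}\Big].
$$

It is even and continuous, and it equals $K$ on $d\mathbb Z$. Pairing the terms $\pm n$ shows that $f(x)=O(x^{-2})$.

The function $\sin^2(\pi x/d)/(\pi x/d)^2$ has transform $d(1-|\omega|/\Omega)_+$. Transforming term by term in $L^2$, we find that $\hat f$ vanishes outside $[-\Omega,\Omega]$, and that for $0\le u\le\Omega$,

$$
F(u):=\hat f(\Omega-u)=\frac d\Omega\sum_{n\in\mathbb Z}\big[uK(nd)\cos(und)+K'(nd)\sin(und)\big]. \tag{19}
$$

In particular, $F(0)=0$ and $\int f=F(\Omega)=E(d)$. For $u<\Omega$, Poisson summation turns (19) into

$$
F(u)=\sum_{m\ge1}m\big[\hat K(m\Omega-u)-\hat K(m\Omega+u)\big]=-2\pi\operatorname{Re}\sum_{n\ge0}b_n\frac{\sin uz_n}{z_n}. \tag{20}
$$

We show that $F>0$ on $(0,\Omega)$.

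*Case $d\ge4$.* Subtract $(d/\Omega)\,uE'(d)=0$ from (19). With $v_n=und$,

$$
F(u)=\frac{2du}\Omega\sum_{n\ge1}K(nd)\Big[\eta(nd)\Big(1-\frac{\sin v_n}{v_n}\Big)-(1-\cos v_n)\Big].
$$

Each bracket is positive, by (16) and the inequality $3\sin v<v(2+\cos v)$ for $v>0$. That inequality holds because $v-3\sin v/(2+\cos v)$ has derivative $(1-\cos v)^2/(2+\cos v)^2$.

*Case $d<4$ and $u\le\Omega/2$.* Here $\Omega>\pi/2$. By (18) and (20),

$$
\frac{F'(u)}{2\pi}=|B|\sin(ut)\sinh(\pi u)-\operatorname{Re}\sum_{n\ge1}b_n(\cos uz_n-\cos uz_0).
$$

Since $ut<3\pi/4$, we have $\sin ut\ge0.3\,ut\ge0.3\,\pi u/\Omega$. Using $\sinh v\le ve^v$ and $\sinh nv\le ne^{(n-1)v}\sinh v$,

$$
\begin{aligned}
|\cos uz_n-\cos uz_0|&\le2\big(\sin ut+\sinh\pi(n+1)u\big)\sinh\pi nu\\
&\le2n\,q^{-n}\Big(1+\frac{(n+1)\Omega}{0.3}\Big)\sin(ut)\sinh(\pi u).
\end{aligned}
$$

The ratio of the error term to the main term is therefore at most

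$$
2.44\sum_{n\ge1}n(2n+1)\Big(1+\frac{(n+1)\Omega}{0.3}\Big)e^{-\pi n\Omega}.
$$

This decreases for $\Omega\ge\pi/2$ and is less than $0.7$ at $\Omega=\pi/2$. So $F'>0$, and hence $F>0$, on $(0,\Omega/2]$.

*Case $d<4$ and $u>\Omega/2$.* Put $\omega=\Omega-u<u$. Since $t\omega<3\pi/4$, the first term of (20) satisfies

$$
\hat K(\omega)\ge2\pi(0.3/\Omega)e^{-\pi\omega}.
$$

For $v\ge\Omega$ we have $|\hat K(v)|\le4\pi e^{-\pi v}/(1-q^2)$, and here $q<0.0072$. So the other terms have total absolute value at most

$$
\frac{4\pi e^{-\pi\omega}}{1-q^2}\sum_{m\ge1}(2m+1)q^m\le2\pi\cdot7q\,e^{-\pi\omega}.
$$

As $7\Omega e^{-\pi\Omega}<0.08$ for $\Omega\ge\pi/2$, we again have $F(u)>0$.

Thus $\hat f>0$ on $(-\Omega,\Omega)$, and $\hat f=0$ elsewhere.

### C. The interpolant lies below the potential

Fix a real $x\notin d\mathbb Z$ and put $R(x)=(K(x)-f(x))/\sin^2(\pi x/d)$. We show that $R(x)>0$.

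*Case $d\le8$.* Integrate $K(z)/\big((z-x)\sin^2(\pi z/d)\big)$ around the rectangle with sides $\operatorname{Re}z=\pm(m+\frac12)d$ and $\operatorname{Im}z=\pm2\pi m$. The integral tends to zero as $m\to\infty$. The residues at $x$ and at the points of $d\mathbb Z$ sum to $R(x)$. The residues at $\pm z_n$ then give

$$
\frac{R(x)}4=\operatorname{Re}\sum_{n\ge0}\frac{b_n}{x^2-z_n^2}
=\frac{2\pi t|B|}{|x^2-z_0^2|^2}+\operatorname{Re}\sum_{n\ge1}\frac{b_n(z_n^2-z_0^2)}{(x^2-z_n^2)(x^2-z_0^2)}.
$$

We have $|x^2-z_n^2|\ge|x^2-z_0^2|$, since $|x\pm z_n|\ge|x\pm z_0|$. Also $|z_n^2-z_0^2|\le4\pi tn(1+(n+1)\Omega)$, since $\pi<t\Omega$. By (18), the ratio of the second term to the first is at most

$$
2.44\sum_{n\ge1}n(2n+1)\big(1+(n+1)\Omega\big)e^{-2\pi n\Omega}
$$

in absolute value. This decreases for $\Omega\ge\pi/4$ and is less than $0.2$ at $\Omega=\pi/4$. So $R(x)>0$.

*Case $d>8$.* The identity $\sum_n(x-nd)^{-2}=(\pi/d)^2/\sin^2(\pi x/d)$ gives

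$$
\frac{\pi^2R(x)}{d^2K(0)}=\sum_{n\in\mathbb Z}h'(nd),\qquad h(y)=\frac{g(y)-g(x)}{y-x}.
$$

The sum is unchanged if $h$ is replaced by its odd part. Because $E'(d)=0$, it is also unchanged if a multiple of $yg(y)$ is added to $h$. We may therefore replace $h$ by

$$
H(y)=y\,\frac{g(y)-g(x)}{y^2-x^2}+\frac{1-g(x)}{x^2}\,yg(y)=-\frac{1-g(x)}{x^2}\;y\,(1-g(y))\,G(y^2),
$$

where

$$
G(v)=\frac{m(v)-m(x^2)}{x^2-v},\qquad
m(y^2)=\frac{y^2g(y)}{1-g(y)}=(\cosh t+1)\frac{y^2}{\cosh y-1}.
$$

The product formula for $\sinh$ gives

$$
m(v)=2(\cosh t+1)\prod_{j\ge1}\Big(1+\frac v{4\pi^2j^2}\Big)^{-2}.
$$

So $m$ is strictly decreasing and log-convex on $[0,\infty)$, and $G>0$. Since $H$ is odd and $H'(0)=0$, it suffices to show that $y(1-g(y))G(y^2)$ has negative derivative at $y=nd$ for every $n\ge1$.

By (17), at these points

$$
y\,\partial_y\ln\big[y(1-g(y))\big]=1+g(y)D(y)\le\tfrac53. \tag{21}
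$$

Put $v=y^2$, $a=-m'(v)/m(v)$ and $s=a(x^2-v)\ne0$. Log-convexity gives $m(x^2)/m(v)\ge e^{-s}$, and these two numbers lie on the same side of $1$. Hence

$$
-\frac{G'(v)}{G(v)}=a\Big[\frac1{1-m(x^2)/m(v)}-\frac1s\Big]\ge a\Big[\frac1{1-e^{-s}}-\frac1s\Big].
$$

The last bracket extends continuously to $s=0$ and is increasing on $\mathbb R$, with derivative $s^{-2}-(2\sinh(s/2))^{-2}$. We also have $s\ge-av$ and $av=D(y)/2-1\ge3$. Therefore

$$
-y\,\partial_y\ln G(y^2)=-\frac{2vG'(v)}{G(v)}\ge2\Big(1-\frac{av}{e^{av}-1}\Big)\ge2\Big(1-\frac3{e^3-1}\Big)>\frac53.
$$

Together with (21), this proves that $R(x)>0$.

### D. Uniqueness of the minimizer

For any $s>0$, Parts B and C and Poisson summation give

$$
E(s)\ge s\sum_{n\in\mathbb Z}f(ns)=\sum_{m\in\mathbb Z}\hat f(2\pi m/s)\ge\hat f(0)=E(d).
$$

Equality in the first step forces $s=jd$ for a positive integer $j$. If $j\ge2$, the second inequality is strict, because $\hat f(\Omega/j)>0$. So $d$ is the unique minimizer of $E$. ∎
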